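# A Short Proof of the 2-Embeddedness Criterion for Multiindex Transportation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Afraimovich proved that a class of multiindex transportation problems, with integer data and arbitrary index ranges, reduces to min-cost flow problems under his arc-based reduction scheme if and only if its family of summation sets is a union of two chains. We give a short self-contained proof of this theorem, including the linear time bound for each fixed family. The new part is the proof of necessity: one formula turns an odd cycle of summation sets, in which neighbors are incomparable, into an odd cycle of constraints. It needs no classification of configurations, no determinants, and neither the Dilworth nor the Hoffman–Kruskal theorem.

## 1. INTRODUCTION

Many models of resource allocation and assignment ask for a cheapest nonnegative multiindex array whose partial sums lie within given bounds [1, 2]. With two indices, these are network problems. With three, the integer version is NP-hard [3], and every rational polytope can be represented as a transportation polytope [4]. It is therefore useful to know which families of partial sums still admit flow methods [5].

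Let $M$ be the family of index sets over which the sums are taken. It is called 2-embedded if it splits into two chains under inclusion. Afraimovich and Prilutskii [1] showed that this condition yields a reduction to min-cost flow in which variables and constraints correspond to arcs. Its necessity was obtained in [6] for three indices, assuming $P\ne NP$, and then unconditionally for any number of indices in [7, Theorem 4]. The latter theorem is our subject. An analogue for one chain and tree-like networks appears in [8].

The only earlier proof of necessity in full generality known to us is that of [7]. It has five stages:

—reducibility is shown to imply total unimodularity, by the Hoffman–Kruskal theorem [9];

—three pairwise incomparable members of $M$ are found, which is the width-two case of Dilworth's theorem [10];

—an extremal choice of six separating elements and a case analysis reduce this triple to one of three configurations;

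—the configurations are excluded by computer-found matrices of orders 3, 7, and 5;

—these matrices are transferred back to the original family.

Quoting Dilworth's theorem would shorten only the second stage. We replace the last four stages by a single construction (Lemma 2), which uses only that a nonbipartite graph has an odd cycle. We replace the first by an explicit instance that has no integer optimum for reasons of parity.

The construction in Lemma 2 is the contribution of this paper. The other ingredients are known, and we prove them for completeness. Integrality of optimal flows is classical [5]. Sufficiency is due to [1], and we obtain it from the standard network for two laminar families; see Edmonds [11] for the total unimodularity of such systems and Budish, Che, Kojima, and Milgrom [12] for the network. An odd cycle of constraints is also a familiar obstruction to integrality [12, 13]. It is used in [12] to prove a necessity theorem for two-index systems containing all row and column constraints, an assumption not made here.

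Sections 2 and 3 state the problems and the reduction scheme. Section 4 contains the whole proof.

## 2. MULTIINDEX TRANSPORTATION PROBLEMS

Fix $s$ and a family $M\subseteq 2^{N(s)}$, where $N(s)=\{1,\dots,s\}$. Let $J_1,\dots,J_s$ be sets of sizes $n_1,\dots,n_s\ge2$, and let $E=J_1\times\dots\times J_s$. The $l$th component of a tuple $F\in E$ is written $F(l)$.

For $f\in M$ and $F\in E$, the *$f$-block* through $F$ is the set

$$\{F'\in E \mid F'(l)=F(l)\ \text{ for all } l\notin f\}.$$

The $f$-blocks partition $E$. If $f\subseteq g$, each $f$-block lies in exactly one $g$-block. A block determines $f$ as the set of components that vary on it. Let $\mathcal B$ be the set of all $f$-blocks with $f\in M$, and write $x(S)=\sum_{F\in S}x_F$ for $S\subseteq E$.

A multiindex transportation problem has the form

$$a_B\le x(B)\le b_B,\quad B\in\mathcal B; \tag{1}$$

$$x_F\ge0,\quad F\in E; \tag{2}$$

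$$\sum_{F\in E}c_Fx_F\to\min, \tag{3}$$

where $0\le a_B\le b_B$. This is problem (1)–(3) of [7], with each constraint named by the set of tuples it sums over. The class $W(M)$ consists of these problems for all $n_1,\dots,n_s$ and all data $a,b,c$.

We take the data to be integers. This is implicit in [7], since the reduction copies them into a network with integer data. If real data are allowed in both classes, our proof is unchanged, with Lemma 1 applied only to integer instances.

## 3. REDUCTIONS

The class $W_{Graph}$ consists of the following problems. A directed graph $G=(V_G,A_G)$, $A_G\subseteq V_G\times V_G$, is given, and each arc has nonnegative integer lower and upper bounds and an integer cost. A *circulation* is a real vector $y$ on $A_G$ for which inflow equals outflow at every vertex. One seeks a circulation of least cost within the bounds.

The next definition combines Definitions 1 and 2 of [7] for the class $W(M)$.

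**Definition 1.** The class $W(M)$ is $t_1|t_2-equal|t_3-edge$ *reducible* to $W_{Graph}$ if to each $w\in W(M)$ there correspond a problem $v\in W_{Graph}$ and injections $\alpha:\mathcal B\to A_G$, $\beta:E\to A_G$ such that:

—the arc $\alpha(B)$ has bounds $a_B,b_B$, and all other arcs have bounds $0,b^*$, where $b^*=\sum_{B\in\mathcal B}b_B$;

—the arc $\beta(F)$ has cost $c_F$, and all other arcs have cost $0$;

—$v$ is feasible (bounded) exactly when $w$ is;

—for each optimal (admissible) solution $y$ of $v$, the values $x_F=y_{\beta(F)}$ form an optimal (admissible) solution of $w$;

—building the graph takes time $O(t_1)$, assigning bounds and costs takes time $O(t_2)$, and recovering $x$ from $y$ takes time $O(t_3)$.

Here the $t_i$ are functions of the size of $w$, and the letter $L$ stands for a linear function. Graphs are stored as lists of arcs, and time counts arithmetic operations.

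**Remark.** As in [7], $b^*$ stands for the absence of an upper bound. In the degenerate case $M=\varnothing$ it must be read as $+\infty$, and the proofs below then cover that case too.

## 4. REDUCIBILITY CONDITIONS FOR MULTIINDEX PROBLEMS

We begin with the one consequence of reducibility that we need.

**Lemma 1.** *Let $W(M)$ be $t_1|t_2-equal|t_3-edge$ reducible to $W_{Graph}$. If a problem $w\in W(M)$ has an optimal solution, then it has an integer optimal solution.*

**Proof.** The corresponding problem $v$ is feasible and bounded. Take an optimal solution $y$ of $v$ with the fewest fractional arcs, and suppose that it has at least one. By flow conservation, no vertex has degree one in the undirected multigraph of fractional arcs, so this multigraph contains a cycle. Push flow around the cycle, in a direction that does not increase the cost, until the flow on one of its arcs first becomes an integer. The bounds are integers, so they still hold. This contradicts the choice of $y$. Hence $y$ is integer, and so is the optimal solution $x_F=y_{\beta(F)}$ of $w$. ∎

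**Definition 2** [7]. The family $M$ is *2-embedded* if it can be partitioned into two possibly empty chains under inclusion.

**Theorem 1** [1]. *If $M\subseteq2^{N(s)}$ is 2-embedded, then $W(M)$ is $L|L-equal|L-edge$ reducible to $W_{Graph}$.*

**Proof.** For a chain $f_1\subset\dots\subset f_p$, $p\ge0$, build a rooted tree by levels. Level $0$ has a leaf for each tuple of $E$. Level $i$, $1\le i\le p$, has a vertex for each $f_i$-block. Level $p+1$ is the root, which represents $E$. The parent of a vertex is the unique vertex of the next level that contains it.

Take disjoint trees $T_1,T_2$ of this kind for the two chains of $M$. Direct $T_1$ away from its root and $T_2$ towards its root, and identify the roots. For each $F\in E$, add an arc $\beta(F)$ from the leaf $F$ of $T_1$ to the leaf $F$ of $T_2$. Let $\alpha(B)$ be the arc between the block $B$ and its parent. Assign bounds and costs as in Definition 1.

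Prescribe arbitrary flows $x_F$ on the arcs $\beta(F)$. By induction on the level, conservation holds at all nonroot vertices if and only if the tree arc at each leaf $F$ carries $x_F$ and each arc $\alpha(B)$ carries $x(B)$. The root then has inflow and outflow $x(E)$. Thus $x_F=y_{\beta(F)}$ defines a cost-preserving bijection between circulations $y$ and vectors $x\in\mathbb R^E$.

Under this bijection, the bounds on the arcs $\alpha(B)$ become (1), and the other bounds become $0\le x_F\le b^*$. The inequality $x_F\le b^*$ follows from (1) and (2), because $x_F\le x(B)\le b_B$ for any block $B\ni F$. So the admissible solutions of the two problems correspond, with equal costs.

The graph has $3|E|+|\mathcal B|\le(3+|M|)|E|$ arcs. If each block is named by its fixed components, the parent of a vertex is found by deleting components. Since $s$ and $M$ are fixed, all three stages of the reduction take $O(|E|)$ operations. This is linear in the size of $w$, which contains $|E|$ costs. ∎

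The converse rests on the following construction.

**Lemma 2.** *Suppose that $M\subseteq2^{N(s)}$ is not 2-embedded. Then for some odd $m\ge3$ and $J_1=\dots=J_s=\mathbb Z_m$ there are tuples $P_t\in E$ and blocks $B_t\in\mathcal B$, $t\in\mathbb Z_m$, such that*

$$P_u\in B_t\iff u\in\{t,t+1\}. \tag{4}$$

**Proof.** Join two members of $M$ by an edge if neither contains the other. The independent sets of this graph are the chains, so the graph is not bipartite. Take an odd cycle $f_0,\dots,f_{k-1}$ in it, extend the sequence to all integers by $f_{t+k}=f_t$, and put $m=3k$.

The $l$th component of $P_t$ records the next occurrence of $l$ in this sequence:

$$r_l(t)=\min\{r\ge t\mid l\in f_r\},\qquad P_t(l)=r_l(t)\bmod m. \tag{5}$$

If $l$ never occurs, put $P_t(l)=0$. For every $l$ that does occur, periodicity gives

$$t\le r_l(t)<t+k,\qquad r_l(t+m)=r_l(t)+m.$$

Let $B_t$ be the $f_t$-block through $P_t$. Both $P_t$ and $B_t$ depend only on $t$ modulo $m$.

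If $l\notin f_t$, then $P_{t+1}(l)=P_t(l)$. Hence $P_t,P_{t+1}\in B_t$.

Conversely, let $P_u\in B_t$. Since $f_t$ is incomparable with both its neighbors, we can choose

$$i\in f_{t+1}\setminus f_t,\qquad j\in f_{t-1}\setminus f_t.$$

The tuples $P_u$ and $P_t$ agree in components $i$ and $j$. Component $i$ gives $r_i(u)\equiv r_i(t)=t+1\pmod m$. Shifting $u$ by a multiple of $m$, we may assume that $r_i(u)=t+1$, and so $t-k<u\le t+1$. If $u\le t-1$, then $j\in f_{t-1}$ gives

$$t-k<u\le r_j(u)\le t-1<r_j(t)<t+k.$$

Thus $0<r_j(t)-r_j(u)<2k<m$, which contradicts $P_u(j)=P_t(j)$. Hence $u\in\{t,t+1\}$. ∎

For example, the cycle $\{1\},\{2\},\{3\}$ with $s=3$ gives the nine tuples

$$012,\ \ 312,\ \ 342,\ \ 345,\ \ 645,\ \ 675,\ \ 678,\ \ 078,\ \ 018.$$

**Theorem 2** [7, Theorem 4]. *Let $M\subseteq2^{N(s)}$, and let $t_1(n),t_2(n),t_3(n)\ge n$ for all $n$. The class $W(M)$ is $t_1|t_2-equal|t_3-edge$ reducible to $W_{Graph}$ if and only if $M$ is 2-embedded.*

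**Proof.** Sufficiency is given by Theorem 1.

For necessity, suppose that $M$ is not 2-embedded, and take $m$, $P_t$, $B_t$ from Lemma 2. By (4), the $m$ tuples are distinct, and so are the $m$ blocks. Define $w\in W(M)$ as follows:

—each block $B_t$ has both bounds equal to $1$, and every other block has bounds $0$ and $m$;

—each tuple $P_t$ has cost $0$, and every other tuple has cost $1$.

By (4), the vector equal to $1/2$ on the tuples $P_t$ and to $0$ elsewhere is admissible. Its cost is $0$, so it is optimal, and every optimal solution $x$ vanishes outside the tuples $P_t$. For such an $x$, (4) gives

$$m=\sum_{t\in\mathbb Z_m}x(B_t)=\sum_{t\in\mathbb Z_m}\bigl(x_{P_t}+x_{P_{t+1}}\bigr)=2\sum_{t\in\mathbb Z_m}x_{P_t}.$$

Since $m$ is odd, no optimal solution is integer. By Lemma 1, $W(M)$ is not reducible. ∎

## 5. CONCLUSION

The criterion of [7] comes down to whether the incomparability graph of $M$ is bipartite. A bipartition gives two trees, which join into a network of linear size. An odd cycle, traversed three times, gives by (5) a solvable problem with no integer optimum. This excludes a reduction in the sense of Definition 1, whatever time is allowed for it.

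Formula (5) does not economize on index ranges. It uses $3k$ values per index, whereas the case analysis of [7] needs at most three. This does not affect the theorem, because $W(M)$ contains problems with all ranges.
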